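# The Communication Cost of Exact Noise in Subsampled Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered quantization lets a trusted server reproduce the Poisson-subsampled Gaussian mechanism exactly, using a separate random seed for each client. We determine how few bits any protocol of this kind can use. Suppose there are $N$ clients, gradients of dimension $m$, noise multiplier $z$, and an expected total batch size $K\ll N$. As $N/z^2\to\infty$, the optimal expected total communication is

$$(1+o(1))\,\frac{Km}{2}\log_2\Big(1+\frac{N}{mz^2}\Big)\ \text{bits},$$

uniformly in $m$. The lower bound allows arbitrary vector encoders, variable-length codes and nonlinear decoders. Each sampled gradient thus costs as much as if all $N$ clients had been sampled. If a total variation error $\delta=e^{-\lambda}$ with $\lambda\gg K$ is allowed, the same formula holds with $N$ replaced by $\min\{N,\lambda/\ln(\lambda/K)\}$. In high dimension, exact simulation costs $\Omega(N/K)$ times more than simulation with error $e^{-K}$.

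## 1. Introduction

In federated learning (FL), clients send gradients to a parameter server (PS), which combines them into a model update. To obtain differential privacy (DP), the gradients are usually subsampled and clipped, and Gaussian noise is added to their sum. After scaling the clipping norm to one, a round of training releases the following output.

**Definition 1.** Let $x_{ij}$, for $i\in[N]$ and $j\in[n]$, lie in the unit ball of $\mathbb R^m$. The *subsampled Gaussian mechanism* with sampling probability $p\in(0,1]$ and noise multiplier $z>0$ outputs

$$\sum_{i,j}b_{ij}x_{ij}+\mathcal N(0,z^2I_m),\tag{1}$$

where the $b_{ij}\sim\mathrm{Bernoulli}(p)$ and the noise are independent.

Hasırcıoğlu and Gündüz [1] showed that a trusted PS can produce exactly this distribution from quantized messages. Every client uses subtractive dithering with a random step size, so that its quantization error supplies a $1/N$ share of the noise variance. Their experiments fix the expected total batch size $K=Nnp$ at 32 or 64 and let $N$ grow to 1000. The cost per coordinate then grows logarithmically in $N$.

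When $N\gg K$, however, almost every client has an empty batch. Those clients could stay silent. One might also expect each of the roughly $K$ others to supply a share of order $1/K$ of the noise, which would make the cost independent of $N$. We show that the first saving is available and the second is not. Writing

$$\Gamma(S)=\frac m2\ln\Big(1+\frac Sm\Big),$$

the optimal total cost is $(1+o(1))K\,\Gamma(N/z^2)$ nats. For fixed $m$, the logarithmic growth is therefore unavoidable. For $m\gg N/z^2$, the growth is linear: the cost is asymptotic to $KN/(2z^2)$, whereas $O(K^2/z^2)$ suffices for error $e^{-K}$ when $K\ge\max\{1,z^2\}$.

Exact noise simulation has been developed considerably. Hegazy and Li [2] give point-to-point quantizers and converses. Hegazy et al. [3] study aggregation, including a scheme that uses randomness common to all clients. The closest upper bound is due to Liu et al. [4, Corollary 5.2], who simulate the Gaussian mechanism without subsampling using about $\Gamma(N/z^2)$ nats per client. Our protocol is a direct adaptation of theirs, and our contribution is the converse. Chen et al. [5] obtain order-optimal trade-offs between communication, privacy and mean squared error, without prescribing the output distribution. Feldman et al. [6] consider sampled clients that each add a fixed noise share, so that the total variance depends on the batch size.

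Our problem is also an instance of multiple access channel simulation. The results of [7, 8] treat two senders, finite alphabets and approximate simulation, and are expressed through auxiliary variables. Gaps between exact and approximate simulation are known for common information [9]. Here the gap occurs although each client shares unlimited randomness with the PS. To our knowledge, no earlier lower bound for (1) grows with $N$ at fixed $K$. By Theorem 1 below, no argument that tolerates a fixed positive total variation error can give a bound that is unbounded in $N$.

The main idea is to isolate the part of the characteristic function of (1) in which all $N$ inputs interact. This part is exponentially small in $N$, but an exact protocol must reproduce it. Since the seeds are independent, it is bounded by a product of $N$ single-client quantities. Taking an $N$-th root shows that an average client must convey every frequency up to about $\sqrt N/z$, with amplitude about $K/N$. We then determine how many bits this requires. The product step is in the spirit of XOR lemmas for discrepancy [10]. One case of the second step uses the idea that random projections look like Gaussian mixtures [11].

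## 2. Problem Setting

Client $i$ holds $x_i=(x_{i1},\dots,x_{in})$ and shares a seed $R_i$ with the PS. The PS also has its own randomness $R_0$. The variables $R_0,\dots,R_N$ are mutually independent and independent of the data, and are otherwise unrestricted. A client's private randomness can be included in its seed.

Client $i$ sends a binary string $M_i$, which is a measurable function of $(x_i,R_i)$. For each value of $R_i$, the set of possible strings is prefix-free. In particular, a seed may instruct a client to send nothing, but any data-dependent choice of message costs at least one bit. The PS outputs a measurable function $Y$ of all messages and all of $R_0,\dots,R_N$.

The protocol has *error* $\delta$ if, for every input, the law of $Y$ is within total variation distance $\delta$ of (1). We measure lengths in nats, counting each bit as $\ln 2$. The *cost* is

$$L=\sum_{i=1}^N L_i,\qquad L_i=\sup_{x_i}\mathbb E[\text{length of }M_i].$$

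Let $L^*(\delta)$ be the infimum of the cost over protocols with error $\delta$. We will use that $\Gamma$ is increasing and concave, and that $\frac12\ln(1+S)\le\Gamma(S)\le S/2$.

**Threat Model:** As in [1], the PS is trusted, while other clients and third parties may inspect the output. Seeds are separate because a party that knows a client's seed does not see that client's quantization error as Gaussian. Our lower bounds use only the independence of the seeds and the law of $Y$. They therefore remain valid under any additional privacy requirement.

## 3. Proposed Method

We use the following channel simulation result [12, 13]. This form also follows from [4, Theorem 4.3] and the Elias delta code.

**Lemma 1.** *Let $Q$ be a distribution on $\mathbb R^m$. There are a shared seed, a prefix-free code and a decoder with the following property. For any distribution $P$ with $D_{\rm KL}(P\|Q)\le\Delta$, known only to the encoder, the decoder's output has law $P$, and the expected message length is at most $\Delta+2\ln(1+\Delta)+c_0$. Here $c_0$ is an absolute constant.*

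The protocol has an integer parameter $k\in[K,N]$, the number of shares into which the noise is divided.

**Algorithm 1.**

*Protocol in client $i$:*

1. Draw the $b_{ij}$ from $R_i$ and let $J_i=\sum_jb_{ij}$. If $J_i=0$, send nothing.
2. Otherwise apply Lemma 1, using an independent part of $R_i$, with
$$P=\mathcal N\Big(\sum_jb_{ij}x_{ij},\ \frac{z^2}kI_m\Big),\qquad Q=\mathcal N\Big(0,\ \Big(\frac{z^2}k+\frac{J_i^2}m\Big)I_m\Big).$$

*Protocol in the PS:*

1. Decode and add the vectors of the $N_+$ clients with $J_i>0$.
2. Add independent noise $\mathcal N\big(0,\ z^2\max\{1-N_+/k,\,0\}I_m\big)$.

**Theorem 1.** *Algorithm 1 has error at most $e^{-K}(eK/k)^k$, and has error zero if $k=N$. Its cost is at most*

$$(1+o(1))\,\big(1+(n-1)p\big)\,K\,\Gamma(k/z^2),$$

*where $o(1)\to0$ as $k/z^2\to\infty$, uniformly in the other parameters.*

*Proof.* Given the $b_{ij}$, the output has the correct law whenever $N_+\le k$. This always holds if $k=N$. In general, $N_+$ is binomial with mean at most $K$, and the Chernoff bound gives the stated error.

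Let $S=k/z^2$. Since $|\sum_jb_{ij}x_{ij}|\le J_i$, the formula for the divergence between Gaussians gives $D_{\rm KL}(P\|Q)\le\Gamma(J_i^2S)\le J_i^2\Gamma(S)$. By Lemma 1, the expected length given $J_i$ is at most $(1+o(1))J_i^2\Gamma(S)$. Finally, $N\,\mathbb EJ_i^2=K(1+(n-1)p)$. ∎

For fixed $m$, the quantizer of [1] can replace Lemma 1. Its step is $2\sqrt{V/S}$ with $V\sim\chi^2_3$. Given the seed, a coordinate in $[-J_i,J_i]$ takes at most $2+J_i\sqrt{S/V}$ quantized values. For $S\ge1$, the total cost is thus at most $Km(\frac12\ln S+O(1))$.

If all clients knew $N_+$, they could divide the noise into $N_+$ shares. This would be exact. Given that a client is active, $N_+$ has mean at most $K+1$, so by Jensen's inequality the cost bound would hold with $K+1$ in place of $k$. Hence the lower bound below must use the independence of the seeds.

## 4. Lower Bound

Let $P$ be a distribution on the unit ball, and let $X\sim P$. A *test* is a pair $(t,f)$, where $t\in\mathbb R^m$ and $f$ is an integrable complex function with $\mathbb Ef(X)=0$. Put

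$$\hat f(t)=\mathbb E\big[f(X)e^{\mathrm i t\cdot X}\big],\qquad \kappa(t,f)=|\hat f(t)|-\sup_{j\in\{2,3,\dots\}}|\hat f(jt)|.$$

Fix a protocol with error $\delta$. Partition the clients into $k$ nonempty groups, each with expected batch size at most one. Let $\pi_{g,j}$ be the probability that (1) samples exactly $j$ gradients from group $g$, and write $\pi_g=\pi_{g,1}$.

Draw independent $X_1,\dots,X_k\sim P$, and set all gradients in group $g$ equal to $X_g$. Let $W_g$ consist of the messages and seeds of that group, and define

$$a_g(f)=\mathbb E\big|\mathbb E[f(X_g)\mid W_g]\big|,\qquad \eta=\Big(\frac{2\delta}{\prod_g\pi_g}\Big)^{1/k}.$$

**Lemma 2.** *Every test satisfies*

$$\frac1k\sum_g\frac{a_g(f)}{\pi_g}\ \ge\ \kappa(t,f)\,e^{-z^2|t|^2/(2k)}-\eta\,\mathbb E|f(X)|.\tag{2}$$

*Proof.* We may assume $\kappa=\kappa(t,f)>0$. Consider

$$\Psi=\mathbb E\Big[e^{\mathrm it\cdot Y}\prod_gf(X_g)\Big].$$

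The pairs $(X_g,W_g)$ are independent of each other and of $R_0$. Conditioning on $(W_1,\dots,W_k,R_0)$, which determines $Y$, gives $|\Psi|\le\prod_ga_g(f)$.

Given the inputs, the characteristic function of $Y$ is within $2\delta$ of

$$e^{-z^2|t|^2/2}\prod_g\sum_{j\ge0}\pi_{g,j}e^{\mathrm ijt\cdot X_g}.$$

Multiply by $\prod_g f(X_g)$ and take expectations. The terms with $j=0$ vanish because $\hat f(0)=0$, so

$$|\Psi|\ge e^{-z^2|t|^2/2}\prod_g\Big|\sum_{j\ge1}\pi_{g,j}\hat f(jt)\Big|-2\delta\,\big(\mathbb E|f(X)|\big)^k.$$

If group $g$ holds $n_g$ gradients, then $n_gp\le1$, and so $\pi_g=n_gp(1-p)^{n_g-1}\ge n_gp/e$. Therefore $\sum_{j\ge2}\pi_{g,j}\le(n_gp-\pi_g)/2\le\pi_g$. The $g$-th factor in the product is thus at least $\pi_g\kappa$, and

$$\kappa^ke^{-z^2|t|^2/2}\le\prod_g\frac{a_g(f)}{\pi_g}+\big(\eta\,\mathbb E|f(X)|\big)^k.$$

Subadditivity of the $k$-th root and the AM–GM inequality give (2). ∎

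The next lemma provides a weighted family of tests. The right side of (2) is large for this family, while a message can correlate with it only in proportion to the information it carries. We prove the lemma in Section 5.

**Lemma 3.** *For every $\varepsilon>0$ there are $S_0,\Lambda<\infty$ with the following property. For all $S\ge S_0$ and $m\ge1$, there are a distribution $P$ on the unit ball of $\mathbb R^m$ and a finite measure $\nu$ on tests such that*

$$\int\kappa(t,f)\,e^{-|t|^2/(2S)}\,d\nu\ \ge\ (1-\varepsilon)\Gamma(S),\tag{T1}$$

$$\int\big|\mathbb E[f(X)\mid X\in A]\big|\,d\nu\ \le\ b+\varepsilon(b+1)\quad\text{whenever }P(A)=e^{-b}>0,\tag{T2}$$

$$\int\mathbb E|f(X)|\,d\nu\ \le\ \Lambda\,\Gamma(S).\tag{T3}$$

Take this $P$ and $\nu$ with $S=k/z^2\ge S_0$. Fix the seeds of group $g$. Its concatenated messages form a prefix-free code, which partitions the ball into cells $A$. Let $\ell$ be the expected length of this code under $P$.

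If there is only one possible codeword, then $\mathbb E[f(X_g)\mid W_g]=0$. Otherwise $\ell\ge\ln2$, and Kraft's inequality gives $\sum_AP(A)\ln(1/P(A))\le\ell$. By (T2),

$$\sum_AP(A)\int\big|\mathbb E[f(X)\mid X\in A]\big|\,d\nu\le(1+\varepsilon)\ell+\varepsilon\le(1+3\varepsilon)\ell.$$

Averaging over the seeds gives $\int a_g(f)\,d\nu\le(1+3\varepsilon)\sum_{i\in g}L_i$. Integrating (2) and using (T1) and (T3), we obtain

$$\frac1k\sum_g\frac1{\pi_g}\sum_{i\in g}L_i\ \ge\ \frac{1-\varepsilon-\eta\Lambda}{1+3\varepsilon}\,\Gamma(k/z^2).\tag{3}$$

Both of our main results follow from this inequality.

**Theorem 2 (exact simulation).** *Suppose $K\le N$. As $N/z^2\to\infty$, uniformly in $m$, $n$ and $p$,*

$$(1-o(1))\,(1-p)^{n-1}\ \le\ \frac{L^*(0)}{K\,\Gamma(N/z^2)}\ \le\ (1+o(1))\,\big(1+(n-1)p\big).$$

*The ratio tends to one if $K/N\to0$ or if $n=1$. In all cases it lies between $1/e-o(1)$ and $2+o(1)$.*

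*Proof.* The upper bound is Theorem 1 with $k=N$. For the lower bound, let each client be its own group. Then $k=N$, $\eta=0$ and $\pi_g=(K/N)(1-p)^{n-1}$. The left side of (3) equals $L/(K(1-p)^{n-1})$, and $\varepsilon$ is arbitrary. The remaining statements follow from $np=K/N\le1$. ∎

**Theorem 3 (small error).** *Let $\delta=e^{-\lambda}$ and*

$$k_*=\min\Big\{N,\ \frac{\lambda}{\ln(\lambda/K)}\Big\}.$$

*Consider any sequence of parameters with $K\ge1$ along which $N/K$, $\lambda/K$ and $k_*/z^2$ tend to infinity. Then*

$$L^*(\delta)=(1+o(1))\,K\,\Gamma(k_*/z^2).$$

*Proof.* Fix a small $\varepsilon>0$, and note that $k_*/K\to\infty$.

For the upper bound, use Theorem 1 with $k=\min\{N,\lceil(1+\varepsilon)k_*\rceil\}$. If $k=N$, the error is zero. Otherwise $k\ln(k/(eK))=(1+\varepsilon+o(1))\lambda$, so the error is eventually at most $\delta$. By concavity of $\Gamma$, the cost is at most $(1+\varepsilon+o(1))K\Gamma(k_*/z^2)$.

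For the lower bound, let $k=\lfloor(1-\varepsilon)k_*\rfloor$, and use groups of size $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$. Their expected batch sizes $|g|K/N$ lie in $[K/(2k),\,2K/k]$. Eventually $k\ge4K$, and then

$$\pi_g\ge\Big(1-\frac{2K}k\Big)\frac{|g|K}N\ge\frac K{4k}.$$

We have $\lambda/k\ge\ln(\lambda/K)/(1-\varepsilon)$, and eventually $k\le\lambda$. Hence

$$\eta\le\frac{8k}Ke^{-\lambda/k}\le8\,(\lambda/K)^{-\varepsilon/(1-\varepsilon)}\to0.$$

Now average (3) over all assignments of clients to groups of these sizes. The average of $\sum_{i\in g}L_i$ is $|g|L/N$, so the averaged left side is at most $L/(K(1-2K/k))$. Since $\Gamma(k/z^2)\ge(k/k_*)\Gamma(k_*/z^2)$ and $\varepsilon$ is arbitrary, the result follows. ∎

## 5. Proof of Lemma 3

Fix $\varepsilon<1/10$. It suffices to prove (T1) and (T2) with an absolute multiple of $\varepsilon$ in place of $\varepsilon$. Write $s=S/m$. We treat bounded $m$ first, and then large, moderate and small $s$.

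### 5.1. Bounded dimension

Let $P$ be uniform on $[-1/\sqrt m,1/\sqrt m]^m$, and let $q=\lfloor\sqrt S/\ln S\rfloor$. For $l\in\{1,\dots,q\}^m$, take $t=\pi\sqrt m\,l$ and $f(x)=e^{-\mathrm it\cdot x}$. These functions are orthonormal, have mean zero, and satisfy $\kappa(t,f)=1$. Let $\nu$ be uniform on these tests, with total mass $\Gamma_0=m\ln q$.

For fixed $m$ and $S\to\infty$, we have $\Gamma_0/\Gamma(S)\to1$ and $|t|^2/S\le\pi^2m^2q^2/S\to0$. This gives (T1) and (T3).

If $P(A)=e^{-b}$, Bessel's inequality gives $\sum_f|\mathbb E[f(X)\mid X\in A]|^2\le e^b$. By Cauchy–Schwarz and $|f|=1$, the left side of (T2) is at most $\Gamma_0\min\{1,e^{(b-\Gamma_0)/2}\}$. This is at most $b$ for $b\ge\Gamma_0$. On $[0,\Gamma_0]$ it is convex in $b$, and for large $S$ it is at most $b+\varepsilon$ at both endpoints. This proves (T2).

### 5.2. Tests on the sphere

In the next two cases, $m\ge2$ and $P$ is uniform on the unit sphere. Let $G\sim\mathcal N(0,I_m)$ and $Z\sim\mathcal N(0,1)$. For $h:\mathbb R\to\mathbb C$, put $\|h\|^2=\mathbb E|h(Z)|^2$.

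We use continuous functions $h$ with $\|h\|<\infty$ whose coefficients $h_j$ in the orthonormal Hermite basis vanish for $j<8$. Such a function and a frequency $\omega>0$ define the random test

$$t=\omega G,\qquad f_G(x)=h(G\cdot x)-\int h(G\cdot y)\,dP(y).\tag{4}$$

It satisfies $\mathbb E|f_G(X)|\le2\|h\|$, where the expectation includes $G$.

*Estimates for (T2).* Let $P(A)=e^{-b}$ and $\mu=P(\cdot\mid A)$, and put

$$\alpha_h(\mu)=\mathbb E\Big|\int h(G\cdot x)\,d\mu(x)\Big|.$$

Then $\mathbb E|\int f_G\,d\mu|\le\alpha_h(\mu)+\alpha_h(P)$. The second term is the case $b=0$ of the first. It therefore suffices to prove (T2) with $\alpha_h(\mu)$ in place of $\mathbb E|\int f_G\,d\mu|$.

Let $r=|X'\cdot X''|$ for independent $X',X''\sim\mu$. For unit vectors $x$ and $y$, Hermite orthogonality gives $\mathbb E[h(G\cdot x)\overline{h(G\cdot y)}]=\sum_j|h_j|^2(x\cdot y)^j$. Hence

$$\alpha_h(\mu)^2\le\sum_{j\ge8}|h_j|^2\,\mathbb Er^j.\tag{5}$$

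For $X\sim P$ and a fixed unit vector $x$, the variable $1-(X\cdot x)^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{m-1}2,1)$, because the ratio of the densities is increasing. Since $\mu\le e^bP$,

$$\Pr[1-r^2\le y]\le e^b\,y^{(m-1)/2},\qquad 0\le y\le1.\tag{6}$$

It follows that $\Pr[(m-1)r^2/2\ge b+u]\le e^{-u}$ for $u\ge0$. Thus, for an absolute constant $c$,

$$\mathbb Er^4\le c^2\Big(\frac{b+1}m\Big)^2,\qquad \alpha_h(\mu)\le\|h\|\,(\mathbb Er^8)^{1/2}\le c\,\|h\|\Big(\frac{b+1}m\Big)^2.\tag{7}$$

*Estimate for (T1).* Put

$$\psi(\xi)=\mathbb E[h(Z)e^{\mathrm i\xi Z}],\qquad \kappa_0=|\psi(\omega)|-\sup_{j\ge2}|\psi(j\omega)|.$$

Let $\tau_m$ be the expected total variation distance between $\mathcal N(0,1)$ and the law of $G\cdot X$ given $G$. This conditional law is that of $|G|$ times one coordinate of $X$. Now $|G|/\sqrt m\to1$ in probability, and the density of $\sqrt m$ times a coordinate converges pointwise to the standard normal density. By Scheffé's lemma, $\tau_m\to0$.

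For any bounded function $\tilde h$, the triangle inequality gives

$$\mathbb E\sup_\xi\big|\hat f_G(\xi G)-\psi(\xi)\big|\le\zeta:=2\tau_m\sup|\tilde h|+2\|h-\tilde h\|+c\|h\|/m^2.$$

The last term bounds the centering in (4), by (7) with $b=0$. If $\kappa_0\ge0$, Jensen's inequality and $\mathbb E|G|^2=m$ yield

$$\mathbb E\Big[\kappa(\omega G,f_G)\,e^{-\omega^2|G|^2/(2S)}\Big]\ge\kappa_0\,e^{-\omega^2/(2s)}-2\zeta.\tag{8}$$

### 5.3. Large $s$ and large $m$

Let $\omega^2=\varepsilon s$ and $\tilde h(\theta)=e^{-\mathrm i\omega\theta}$. Obtain $h$ from $\tilde h$ by deleting its Hermite components of degree less than 8. The squared moduli of the Hermite coefficients of $\tilde h$ are the Poisson weights $e^{-\omega^2}\omega^{2j}/j!$. Therefore $\|h\|\le1$, and $\|h-\tilde h\|\to0$ as $s\to\infty$. Moreover,

$$\kappa_0\ge1-e^{-\omega^2/2}-2\|h-\tilde h\|\to1.$$

Let $\nu$ be the law of (4) multiplied by $\Gamma_0=(1-2\varepsilon)(m-1)\ln\omega$. For $s$ and $m$ large, we have $(1-3\varepsilon)\Gamma(S)\le\Gamma_0\le\Gamma(S)$ and $\zeta\le\varepsilon$. Thus (8) gives (T1), and (T3) holds with $\Lambda=2$.

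For (T2), if $b\ge\Gamma_0$, then $\Gamma_0\alpha_h(\mu)\le\Gamma_0\le b$. Suppose $b<\Gamma_0$. For $j\ge8$ we have $r^j\le r^4r^{j/2}$. Using the Poisson generating function and $1-\sqrt r\ge(1-r^2)/4$, we get

$$\sum_{j\ge8}|h_j|^2r^j\le r^4e^{-\omega^2(1-r^2)/4}.$$

By (6), the event $1-r^2\le\omega^{-2(1-\varepsilon)}$ has probability at most $\omega^{-\varepsilon(m-1)}$. Splitting (5) on this event and using (7) gives

$$\Gamma_0\,\alpha_h(\mu)\le c\,(b+1)(\ln\omega)\,e^{-\omega^{2\varepsilon}/8}+(m-1)(\ln\omega)\,\omega^{-\varepsilon(m-1)/2}.$$

For large $\omega$ this is at most $\varepsilon(b+1)$, uniformly in $m\ge2$. The lemma therefore holds for $s\ge s_1$ and $m\ge m_1$, where $s_1\ge1$ and $m_1$ depend only on $\varepsilon$.

### 5.4. Moderate $s$ and large $m$

Suppose $\varepsilon\le s\le s_1$. To obtain the sharp constant in this range, we mix frequencies according to Frullani's integral

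$$\int_0^\infty e^{-uv}\beta(u)\,du=\ln\Big(1+\frac1v\Big),\qquad \beta(u)=\frac{1-e^{-u}}u,\quad v>0.\tag{9}$$

Choose a compact interval $I\subset(0,\infty)$ such that the integral of $e^{-u/s_1}\beta(u)$ outside $I$ is at most $\varepsilon\ln(1+\varepsilon)$. Then

$$\int_Ie^{-u/s}\beta(u)\,du\ge(1-\varepsilon)\ln(1+s)\qquad\text{for all }s\in[\varepsilon,s_1].\tag{10}$$

*The tests.* Let $\phi_v$ be the $\mathcal N(0,v)$ density. Fix a smooth, compactly supported probability density $w$, and put $w_D(\theta)=w(\theta/D)/D$ for $D\ge1$. For $u\in I$, define

$$\omega=\sqrt{2u},\qquad F_u(\theta)=\omega^{-8}\frac{d^8}{d\theta^8}\big[e^{-\mathrm i\omega\theta}w_D(\theta)\big],\qquad h^u=F_u/\phi_1.$$

Each $h^u$ is smooth and compactly supported. Integration by parts shows that its Hermite coefficients of degree less than 8 vanish, and that

$$\psi(j\omega)=j^8\int w(\theta)\,e^{\mathrm iD(j-1)\omega\theta}\,d\theta.$$

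Thus $\psi(\omega)=1$. The Fourier transform of $w$ decays faster than any power, so $\kappa_0\ge1-\varepsilon$ for all $u\in I$ once $D$ is large.

We claim that, for large $D$,

$$\int_I\|F_u*\phi_v\|_1\,\beta(u)\,du\le(1+\varepsilon)\ln\Big(1+\frac1v\Big)\qquad\text{for all }v>0,\tag{11}$$

where $\|\cdot\|_1$ is the Lebesgue $L^1$ norm. Moving the derivatives onto $\phi_v$ gives $\|F_u*\phi_v\|_1\le\omega^{-8}v^{-4}\|\phi_1^{(8)}\|_1$. Hence (11) holds for all $v\ge v_0$, for some $v_0$ that does not depend on $D$.

Now let $v\le v_0$. By Leibniz's rule, $F_u$ is within $O(1/D)$ of $e^{-\mathrm i\omega\theta}w_D(\theta)$ in $L^1$, uniformly on $I$. The convolution of the latter function with $\phi_v$, evaluated at $y$, is

$$e^{-\mathrm i\omega y}\Big(e^{-uv}w_D(y)+\mathbb E\Big[e^{\mathrm i\omega\sqrt vZ}\big(w_D(y-\sqrt vZ)-w_D(y)\big)\Big]\Big).$$

Its $L^1$ norm is at most $e^{-uv}+\sqrt{v_0}\,\|w'\|_1/D$. By (9), the left side of (11) is at most $\ln(1+1/v)+O(1/D)$. Since $\ln(1+1/v)\ge\ln(1+1/v_0)$, the claim follows.

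Fix such a $D$. The functions $h^u$ and their derivatives are now bounded by a constant depending only on $\varepsilon$. Let $\nu$ be the mixture of the laws (4), with $h=h^u$ and $\omega=\sqrt{2u}$, under the weight $\frac m2\beta(u)\,du$ on $I$.

Taking $\tilde h=h^u$ gives $\zeta\to0$ as $m\to\infty$, uniformly on $I$. So (8) and (10) give (T1) for large $m$. Also, (T3) holds because $\Gamma(S)\ge\frac m2\ln(1+\varepsilon)$.

*Proof of (T2).* We must bound

$$\Theta=\frac m2\int_I\alpha_{h^u}(\mu)\,\beta(u)\,du.$$

By (7), there is a constant $c_1=c_1(\varepsilon)$ such that

$$\Theta\le c_1(b+1)^2/m.\tag{12}$$

For larger $b$ we need a second estimate. Let $1\le d<m$, and let $V$ be the span of $d$ leading eigenvectors of $\int xx^{\mathsf T}d\mu$. This matrix has trace one, so its restriction to $V^\perp$ has norm at most $1/d$.

Write $h=h^u$ and $\Phi(G)=\int h(G\cdot x)\,d\mu(x)$. The gradient of $\Phi$ along $V^\perp$ is $\int h'(G\cdot x)\,x_{V^\perp}\,d\mu(x)$. By Cauchy–Schwarz, its norm is at most $\sup|h'|/\sqrt d$. The Gaussian Poincaré inequality, applied conditionally on the projection $G_V$, gives $\mathbb E|\Phi-\mathbb E[\Phi\mid G_V]|\le\sup|h'|/\sqrt d$. Therefore

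$$\alpha_h(\mu)\le\int\mathbb E\big|\mathbb E[h(G\cdot x)\mid G_V]\big|\,d\mu(x)+\frac{\sup|h'|}{\sqrt d}.$$

Fix $x$ with $\rho=|x_V|\in(0,1)$, which holds $\mu$-almost surely. The inner conditional expectation depends only on $G_V\cdot x/\rho^2$. This variable equals $G\cdot x$ plus an independent centered Gaussian of variance $v=\rho^{-2}-1$. Hence the integrand equals $\|F_u*\phi_v\|_1$.

Put $U(x)=-\frac m2\ln(1-|x_V|^2)$, which equals $\frac m2\ln(1+1/v)$. By (11),

$$\Theta\le(1+\varepsilon)\int U\,d\mu+\frac{c_2m}{\sqrt d},\qquad c_2=c_2(\varepsilon).$$

Under $P$, the variable $1-|X_V|^2$ has law $\mathrm{Beta}(\frac{m-d}2,\frac d2)$. With $a=1/(1+\varepsilon)$ and $\mathrm B$ the beta function,

$$\int e^{aU}dP=\frac{\mathrm B\big(\frac{(1-a)m-d}2,\frac d2\big)}{\mathrm B\big(\frac{m-d}2,\frac d2\big)}\ \longrightarrow\ (1-a)^{-d/2}\qquad(m\to\infty).$$

Jensen's inequality and $\mu\le e^bP$ give $a\int U\,d\mu\le b+\ln\int e^{aU}dP$. So there is a constant $c_3=c_3(\varepsilon,d)$ such that, for all large $m$,

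$$\Theta\le(1+\varepsilon)^2b+c_3+\frac{c_2m}{\sqrt d}.\tag{13}$$

Choose $d$ with $c_2/\sqrt d\le\varepsilon^2/c_1$, and then take $m$ large enough that $c_3\le\varepsilon^2m/c_1$. If $b+1\le\varepsilon m/c_1$, then (12) gives $\Theta\le\varepsilon(b+1)$. Otherwise (13) gives $\Theta\le(1+\varepsilon)^2b+2\varepsilon(b+1)$. This proves (T2). The lemma thus holds for $s\in[\varepsilon,s_1]$ and $m\ge m_2(\varepsilon)$.

### 5.5. Small $s$

Section 5.1 covers the finitely many dimensions $m<\max\{m_1,m_2\}$ once $S$ is large. Together with Sections 5.3 and 5.4, this proves the lemma whenever $S\ge S_0(\varepsilon)$ and $s\ge\varepsilon$.

If $s<\varepsilon$, use the construction in a subspace of dimension $m'=\lfloor S/\varepsilon\rfloor\le m$. Then $S/m'\in[\varepsilon,2\varepsilon]$, and

$$\Gamma(S)\ \ge\ \frac{m'}2\ln\Big(1+\frac S{m'}\Big)\ \ge\ (1-\varepsilon)\frac S2\ \ge\ (1-\varepsilon)\Gamma(S).$$

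Hence (T1)–(T3) carry over to dimension $m$. ∎

## 6. Numerical Examples

We evaluate the leading term $\Gamma(k/z^2)/\ln2$, in bits per sampled gradient. We have not made $S_0$ explicit, so these values illustrate the asymptotic formulas and are not certified lower bounds at the stated sizes.

The MNIST experiment of [1] has $K=32$ and $z=0.05\cdot32/2=0.8$. At $N=1000$, it reports about 10 bits per coordinate from every client. The leading term for exact simulation is below 1128 bits per sampled gradient, whatever the dimension.

For a larger system, take $N=10^6$, $K=10^3$, $m=10^8$ and $z=1$. The leading term for exact simulation is about $7.2\times10^5$ bits per sampled gradient. Algorithm 1 with $k=1500$ has error below $2^{-150}$, and its leading term is about $1.1\times10^3$ bits.

## 7. Conclusion

We have determined, including the leading constant, the communication needed to reproduce the subsampled Gaussian mechanism from independently seeded clients when $K\ll N$. In fixed dimension, the dithering scheme of [1] is asymptotically optimal once clients with empty batches stay silent and the others code only the range of their batch sums. In every dimension, exactness requires each sampled client to pay for the event that all clients are sampled, however unlikely that event is. This cost can be avoided by accepting a small simulation error or by letting the clients learn the number of participants.

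The lower bounds concern reproducing (1), and do not apply to every mechanism with the same DP guarantee. We leave open the sharp constant when a client typically samples several gradients, and the optimal cost when $\ln(1/\delta)=O(K)$.
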